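# Classifiers for Polynomially Separable Concepts: A Short Proof of Jaeger's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger (2003) proved that order-$k$ association classifiers, with or without class priors, recognize a nonempty Boolean concept exactly when a polynomial of degree at most $k$ separates it from its complement. We give a short, self-contained proof of the full theorem. The two distributions required in the difficult direction are written down in closed form. They are verified by comparing a sum with its largest term, with no system of equations, limit, or continuity argument. As an application, we show that every nonconstant linearly separable concept is learned by naive Bayes from some noise-free data set, which answers a question from the same paper.

## 1. Introduction

A naive Bayesian classifier on binary features decides according to the sign of a linear function (Minsky, 1961; Duda & Hart, 1973). Jaeger (2003) established the converse, and extended both directions to log-linear models with interactions of order $k$ and polynomials of degree $k$. His converse answers two questions, which differ in the means available to the classifier. The first is:

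> *(Q1)* Given a concept separated by a polynomial of degree $k$, can one find two order-$k$ distributions *and class priors* that recognize it?

For this question a short argument is known. Varando, Bielza and Larrañaga (2015) treat it for Bayesian network classifiers. The simplest construction we know is that of Varando, Bielza, Larrañaga and Riccomagno (2018, proof of Theorem 1), given there for Markov network classifiers. If the polynomial $q$ is positive on the concept and negative elsewhere, one takes the joint distribution of instance and class proportional to $e^{\pm q/2}$, with the sign given by the class. The two classes will in general have different normalizing constants, and the priors absorb the difference. This leaves the stronger part of Jaeger's theorem:

> *(Q2)* Can the concept be recognized by comparing two order-$k$ distributions directly, *without priors*?

Now the normalizing constants shift the decision threshold, and there is no prior to shift it back. To our knowledge, Jaeger's argument is the only published proof for *(Q2)*. It matches the log-likelihood ratio to the given polynomial coefficient by coefficient. To match the constant term, it moves both distributions toward a minimizer or a maximizer of the polynomial, computes the limits, and appeals to continuity.

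Our proof rests on the observation that an exact match is unnecessary. For a sufficiently large constant $c$, take

$$P_\oplus(\boldsymbol x)\ \propto\ \exp\Big(c\,\frac{q(\boldsymbol x)}{\max q}\Big),\qquad P_\ominus(\boldsymbol x)\ \propto\ \exp\Big(c\,\frac{q(\boldsymbol x)}{\min q}\Big). \tag{1}$$

Both right-hand sides have the same maximum, $e^c$. On $\{0,1\}^n$ their sums therefore differ by a factor of at most $2^n$, whatever the value of $c$. The gap between the two exponents has the sign of $q$ and is proportional to $c$, so for large $c$ it decides the comparison.

Exponentiating multiples of $q$ is the device of Varando et al. (2018), and the relevance of the extreme values of the polynomial goes back to Jaeger. The estimate for the sums is the standard log-sum-exp bound (Boyd & Vandenberghe, 2004, section 3.1.5). What we add is the scaling of the two exponents to a common maximum.

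## 2. Definitions and Main Result

The following notions are those of Jaeger (2003). We write $\mathbb F^n=\{0,1\}^n$ and call its subsets *concepts*. The symbol $\circ$ ranges over the class labels $\oplus,\ominus$, and logarithms are natural.

**Definition 2.1** A *classical classifier* is a pair $P_\oplus,P_\ominus$ of distributions on $\mathbb F^n$. It *recognizes* the concept $\{\boldsymbol x\mid P_\oplus(\boldsymbol x)\ge P_\ominus(\boldsymbol x)\}$.

A *Bayesian classifier* is a joint distribution of instance and label, with priors $\pi_\circ>0$ and class-conditional distributions $P_\circ$. It *recognizes* the set of instances at which $\oplus$ has at least the posterior probability of $\ominus$, that is, $\{\boldsymbol x\mid \pi_\oplus P_\oplus(\boldsymbol x)\ge \pi_\ominus P_\ominus(\boldsymbol x)\}$.

Positive priors ensure that both conditional distributions are defined. A zero prior could only produce the concepts $\emptyset$ and $\mathbb F^n$, so admitting it would not affect the theorem.

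**Definition 2.2** For $I\subseteq\{1,\dots,n\}$ let $\sigma^I_{\boldsymbol x}=(-1)^{|\{i\in I\,\mid\, x_i=0\}|}$. The *order-$k$ association model* consists of the distributions $P$ on $\mathbb F^n$ of the form

$$\log P(\boldsymbol x)=\sum_{|I|\le k}\lambda^I\sigma^I_{\boldsymbol x}\qquad(\lambda^I\in\mathbb R).$$

A classifier of either kind is an *order-$k$ association classifier* if $P_\oplus$ and $P_\ominus$ belong to this model.

**Definition 2.3** Let $V_k$ be the space of real functions on $\mathbb F^n$ given by multilinear polynomials of degree at most $k$. A concept $A$ is *order-$k$ polynomially separable* if $A=\{\boldsymbol x\mid p(\boldsymbol x)\le b\}$ for some $p\in V_k$ and $b\in\mathbb R$. For $k=1$ we say *linearly separable*.

**Theorem 2.4** (Jaeger, 2003, Theorem 2.6) For every nonempty $A\subseteq\mathbb F^n$ and $1\le k\le n$, these conditions are equivalent:

(i) Some Bayesian order-$k$ association classifier recognizes $A$.

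(ii) The concept $A$ is order-$k$ polynomially separable.

(iii) Some classical order-$k$ association classifier recognizes $A$.

Appendix A contains the complete proof, which uses only the three definitions above. The next example shows why the scaling in (1) matters.

**Example 2.5** Let $A=\{(1,1,1)\}\subseteq\mathbb F^3$ and $q(\boldsymbol x)=2(x_1+x_2+x_3)-5$. The distributions proportional to $e^{q/2}$ and $e^{-q/2}$ have log-likelihood ratio $x_1+x_2+x_3-3/2$. Without priors they recognize the majority concept instead of $A$.

In (1) we have $\max q=1$ and $\min q=-5$. The choice $c=\frac52\log 3$ gives independent features with $P_\oplus(x_i=1)=243/244$ and $P_\ominus(x_i=1)=1/4$. This pair recognizes $A$.

The order-1 model consists of the strictly positive product distributions, so its classifiers are the *naive* ones. The empty concept is linearly separable, and is recognized by taking $P_\oplus=P_\ominus$ and $\pi_\oplus<\pi_\ominus$. Together with the theorem this gives:

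**Corollary 2.6** (Jaeger, 2003) The naive Bayesian classifiers recognize precisely the linearly separable concepts.

## 3. Learning the Classifiers

This section is an application of (1) and plays no part in the proof of Theorem 2.4.

A *description* of $A$ is a finite list of labelled instances in which every instance occurs at least once, and always with its correct label. Let $\mu_\circ$ be the empirical distribution of the instances labelled $\circ$. The naive classifier learned by maximum likelihood has $P_\circ=\hat\mu_\circ$, the product of the marginals of $\mu_\circ$. Here marginal probabilities may be $0$ or $1$. In the Bayesian case the priors are the class frequencies.

If each instance is listed exactly once, the learned classifier can fail on a linearly separable concept (Domingos & Pazzani, 1997). Zhang, Ling and Zhao (2000) showed that the sampling distribution affects which concepts are learned. Jaeger (2003, section 3) asked whether some noise-free data set always succeeds. We are not aware of an earlier answer.

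**Theorem 3.1** Every linearly separable $A$ with $\emptyset\ne A\ne\mathbb F^n$ has a description for which both maximum likelihood naive classifiers, classical and Bayesian, recognize $A$.

**Proof:** Write $\bar A=\mathbb F^n\setminus A$. Say that distributions $\mu_\oplus$ on $A$ and $\mu_\ominus$ on $\bar A$ *fit* if $\hat\mu_\oplus-\hat\mu_\ominus$ is positive on $A$ and negative on $\bar A$. These strict inequalities survive small perturbations, so a fitting pair can be made rational, with supports exactly $A$ and $\bar A$. Multiplying by a common denominator gives the multiplicities of a description. Its two classes have equal size, so both learned classifiers recognize $A$.

We find a fitting pair by induction on $n$. As in appendix A, choose $q\in V_1$ positive on $A$ and negative on $\bar A$. After a small perturbation, all its coefficients are nonzero. A *facet* is a set $\{\boldsymbol x\mid x_i=a\}$ with $a\in\{0,1\}$.

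*Case 1: $A$ or $\bar A$ lies in a facet $F$.* By symmetry assume $A\subseteq F$. If $A=F$, the uniform distributions on $A$ and $\bar A$ fit. This covers $n=1$. Otherwise, induction gives a fitting pair within the $(n-1)$-dimensional cube $F$. Replace $\mu_\ominus$ by $(1-\varepsilon)\mu_\ominus+\varepsilon\nu$, where $\nu$ is uniform on the opposite facet. For small $\varepsilon>0$ the inequalities on $F$ persist, and on the opposite facet $\hat\mu_\oplus=0<\hat\mu_\ominus$.

*Case 2: both $A$ and $\bar A$ meet every facet.* Let $\boldsymbol u\in A$ be the unique maximizer of $q$, and let $\boldsymbol u^i$ be $\boldsymbol u$ with coordinate $i$ flipped. Then $\boldsymbol u^i$ maximizes $q$ on the facet $x_i\ne u_i$. This facet meets $A$, so $\boldsymbol u^i\in A$.

The distribution $P_\oplus$ in (1) is a product, and $\varepsilon_i:=P_\oplus(x_i\ne u_i)$ tends to $0$ as $c\to\infty$. For large $c$ we can therefore define a distribution on $A$ by

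$$\mu_\oplus(\boldsymbol u^i)=\varepsilon_i\quad(1\le i\le n),\qquad \mu_\oplus(\boldsymbol u)=1-\sum_i\varepsilon_i .$$

It has the marginals of $P_\oplus$, so $\hat\mu_\oplus=P_\oplus$. The same construction at the minimizer of $q$ gives $\mu_\ominus$ on $\bar A$ with $\hat\mu_\ominus=P_\ominus$. Appendix A shows that $P_\oplus-P_\ominus$ has the sign of $q$ for all large $c$, so the pair fits. □

## 4. Conclusions

The difficulty in Jaeger's theorem lies in the two normalizing constants. Giving the two exponents a common maximum bounds the ratio of these constants, and such a bound is all that is needed. The result is the explicit classifier (1), in which any $c\ge n\max q/\min|q|$ will do.

The argument uses only that $V_k$ is a vector space of functions on a finite set and contains the constants. It therefore applies to any log-linear model on a finite instance space $\Omega$, including those with non-binary features. One only replaces the margin $n$ in (2) below by a number larger than $\log|\Omega|$.

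We leave open how large the descriptions in Theorem 3.1 must be, and whether that theorem extends to $k\ge2$.

## A. Proof of Main Theorem

**Proof:** We have $\sigma^I_{\boldsymbol x}=\prod_{i\in I}s_i$ with $s_i=2x_i-1$. This substitution and its inverse $x_i=(s_i+1)/2$ preserve multilinearity and do not raise degrees. Hence a distribution $P$ is in the order-$k$ association model iff $\log P\in V_k$.

(iii)⇒(i) Take $\pi_\oplus=\pi_\ominus=1/2$.

(i)⇒(ii) Take $p=\log P_\ominus-\log P_\oplus$ and $b=\log(\pi_\oplus/\pi_\ominus)$.

(ii)⇒(iii) If $A=\mathbb F^n$, let both distributions be uniform. Otherwise, since $\mathbb F^n$ is finite, we may increase $b$ slightly so that $q=b-p$ is positive on $A$ and negative off $A$. Both sets are nonempty, so $\max q>0>\min q$. For $c>0$ put

$$f_\oplus=\frac{c\,q}{\max q},\qquad f_\ominus=\frac{c\,q}{\min q}.$$

Both functions have maximum $c$, and $f_\oplus-f_\ominus$ is $c$ times a fixed positive multiple of $q$. Choose $c$ so large that

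$$f_\oplus-f_\ominus\ge n\ \text{ on } A,\qquad f_\oplus-f_\ominus\le -n\ \text{ off } A. \tag{2}$$

Let $Z_\circ=\sum_{\boldsymbol x}e^{f_\circ(\boldsymbol x)}$ and $P_\circ=e^{f_\circ}/Z_\circ$. These are distributions with $\log P_\circ=f_\circ-\log Z_\circ\in V_k$. Each $Z_\circ$ is a sum of $2^n$ positive terms, the largest being $e^c$. Thus $e^c\le Z_\circ\le 2^ne^c$, and so $|\log(Z_\oplus/Z_\ominus)|\le n\log2<n$. By (2),

$$\log\frac{P_\oplus}{P_\ominus}=(f_\oplus-f_\ominus)-\log\frac{Z_\oplus}{Z_\ominus}$$

is positive on $A$ and negative off $A$. Hence $(P_\oplus,P_\ominus)$ recognizes $A$. □

## References

Boyd, S., & Vandenberghe, L. (2004). *Convex optimization*. Cambridge University Press.

Domingos, P., & Pazzani, M. (1997). On the optimality of the simple Bayesian classifier under zero-one loss. *Machine Learning*, *29*, 103–130.

Duda, R. O., & Hart, P. E. (1973). *Pattern classification and scene analysis*. Wiley.

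Jaeger, M. (2003). Probabilistic classifiers and the concepts they recognize. *Proceedings of the Twentieth International Conference on Machine Learning (ICML-2003)*.

Minsky, M. (1961). Steps toward artificial intelligence. *Proceedings of the IRE*, *49*, 8–30.

Varando, G., Bielza, C., & Larrañaga, P. (2015). Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research*, *16*, 2725–2749.

Varando, G., Bielza, C., Larrañaga, P., & Riccomagno, E. (2018). Markov property in generative classifiers. arXiv:1811.04759.

Zhang, H., Ling, C. X., & Zhao, Z. (2000). The learnability of naive Bayes. *Canadian AI 2000* (pp. 432–441). Springer.
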